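# Identifying the cure rate and the dependence under dependent censoring without parametric margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a survival time $T$ that may be infinite and that is right censored by a time $C$ on which it depends. Delhelle and Van Keilegom showed that this mixture cure model is identified when the latency has bounded support and the copula and both margins lie in suitable parametric families. We remove the parametric form of both margins, without using covariates. The latency may be any continuous law with bounded support, and the censoring law any analytic or quasi-analytic law. The cure rate is then identified even when the copula is an unspecified analytic one. The whole model is identified for the Frank, Gaussian, Gumbel, Joe and Clayton families and their rotations, with no side conditions, and for an unknown analytic Archimedean survival copula. The result is sharp: for censoring laws in a Denjoy–Carleman class, identification holds if and only if the class is quasi-analytic and follow-up extends beyond the cure threshold. We also give an estimator of the cure rate that attains the minimax exponent on a subclass of models.

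**Keywords:** Copulas, Cure models, Dependent censoring, Identifiability, Quasi-analytic classes

## 1 Introduction

In a survival study the event of interest is often hidden by another event, such as withdrawal, that has related causes. This is *dependent censoring*. Tsiatis [22] showed that any resulting data law can also be produced by independent times, so restrictions are needed to recover the survival function. If the copula of the two times is known, the margins are identified; see Zheng and Klein [24] and Rivest and Wells [17]. The copula parameter can be identified too if one restricts the margins, as in Schwarz et al. [19], Czado and Van Keilegom [3], Deresa and Van Keilegom [7] and Lo and Wilke [14]. Two recent papers identify a whole Archimedean generator. Jimenez and Laverny [11] need parametric margins for this, and Tedesco [20] needs a covariate that affects only the censoring time.

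A second common feature is that some subjects never experience the event. A *mixture cure model* describes them through the probability of being susceptible, called the *incidence*, and the law of the event time of the susceptibles, called the *latency*. Under independent censoring, the cure rate is the height of the final plateau of the survival curve, provided follow-up is long enough (Maller and Zhou [15]). Under dependent censoring, the height of the estimated plateau changes with the copula that is assumed.

Few papers treat the two features together. Li et al. [13] fix the copula, and Othus et al. [16] require covariates. Delhelle and Van Keilegom [4] obtained identification with neither restriction, in a fully parametric model whose latency has bounded support. They verify their conditions for four families of margins and seven families of copulas. The Gumbel and Gaussian copulas need extra conditions on the margins, the sign of the Gaussian correlation must be known, and the unrotated Clayton copula is left open. Delhelle et al. [5] add covariates and administrative censoring and cover some unbounded latencies, still in a fully parametric model.

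We show that, in the setting of [4], neither margin has to be parametric. Beyond the cure threshold, every subject still at risk is cured. The data therefore show a piece of the curve $y\mapsto P(T=\infty,C>y)$. If the censoring law and the copula are analytic, this piece determines the whole curve, whose value at zero is the cure rate. A comparison result then shows that the cure rate determines the copula parameter. Analytic continuation has been used for identification in other duration models, for instance by Abbring and van den Berg [1], but we know of no earlier use of it on the plateau of a cure model.

Section 2 describes the model. Section 3 contains the identification results and shows that their conditions cannot be dropped. Section 4 treats the estimation of the incidence, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2 The model

Let $T\in[0,\infty]$ be the survival time and $C$ the censoring time, and put $Y=\min(T,C)$ and $\Delta=I(T\le C)$. With $p=P(T<\infty)\in(0,1)$, we assume
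$$F_T=pF_U,\qquad P(T\le t,C\le c)=\mathcal C\{F_T(t),F_C(c)\}. \tag{2.1}$$
The latency $F_U$ is any continuous distribution function with $F_U(0)=0$ and finite *cure threshold* $\tau=\inf\{y:F_U(y)=1\}$. The distribution function $F_C$ is proper, continuous and strictly increasing on $[0,\infty)$, with $F_C(0)=0$. The copula $\mathcal C$ is *regular*, meaning that it is real analytic on $(0,1)^2$ and has a positive density there. We call $\alpha=(\mathcal C,F_U,F_C,p)$ a *model*. Quantities belonging to a second model $\tilde\alpha$ carry a tilde, and $\Pi$ is the independence copula.

Write
$$h(v|u)=\partial_u\mathcal C(u,v),\qquad D(u,v)=1-u-v+\mathcal C(u,v)=\int_u^1\{1-h(v|s)\}\,ds .$$
On $(0,1)^2$, the function $h$ lies in $(0,1)$ and increases strictly in $v$. The functions $S(y)=P(Y>y)$ and $H_\delta(y)=P(Y\le y,\Delta=\delta)$ satisfy
$$S=D(F_T,F_C),\qquad dH_1=\{1-h(F_C|F_T)\}\,dF_T,\qquad dH_0=-\partial_vD(F_T,F_C)\,dF_C. \tag{2.2}$$
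We shall also use
$$K(y)=P(T=\infty,C>y)=D\{p,F_C(y)\}. \tag{2.3}$$
Note that $K(0)=1-p$, that $K<S$ on $[0,\tau)$, and that $K=S$ on $[\tau,\infty)$.

Follow-up ends at a time $L\in(0,\infty]$; the case studied in [4] is $L=\infty$. Two models are *equivalent* if they give the same $H_0$ and $H_1$ on $[0,L)$. A set of models is *identified* if equivalent members have the same $\mathcal C$, $F_U$ and $p$, and the same $F_C$ on $[0,L)$.

A *regular generator* is a continuous decreasing function $\varphi$ on $(0,1]$ with $\varphi(1)=0$ and $\varphi(0+)=\infty$, which is analytic with $\varphi''>0$ on $(0,1)$. It defines a regular copula in two ways:
$$\mathcal C(u,v)=\varphi^{-1}\{\varphi(u)+\varphi(v)\}, \tag{2.4}$$
$$D(u,v)=\varphi^{-1}\{\varphi(1-u)+\varphi(1-v)\}. \tag{2.5}$$
The Frank, Gumbel, Joe and Clayton copulas have the form (2.4). Rotating $\mathcal C$ by 90, 180 and 270 degrees gives $v-\mathcal C(1-u,v)$, $D(1-u,1-v)$ and $u-\mathcal C(u,1-v)$. The form (2.5), an Archimedean *survival* copula, is the rotation of (2.4) by 180 degrees.

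Finally, let $M=(M_k)_{k\ge0}$ be a nondecreasing log-convex sequence with $M_0=1$. For an open interval $I$, the Denjoy–Carleman class $C^M(I)$ consists of the smooth $f$ such that, on each compact subinterval, $|f^{(k)}|\le A^{k+1}k!M_k$ for some $A$ and all $k$. The choice $M_k=1$ gives the analytic functions. We use two classical facts; see Thilliez [21, Section 1] and Rudin [18, Chapter 19].

* The class contains the analytic functions. Primitives of its members, and analytic functions of finitely many members, are again members.
* If $\sum_k M_k/\{(k+1)M_{k+1}\}=\infty$, a member that vanishes on a subinterval vanishes on $I$, and the class is called *quasi-analytic*. If the series converges, $C^M(\mathbb R)$ contains a nonnegative, nonzero function with compact support.

## 3 Identifiability

We first give general conditions for identification (Theorem 3.1), then check them for the usual copulas (Theorem 3.3), and then show that they are needed (Theorem 3.4).

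For regular copulas we write $\mathcal C\prec\tilde{\mathcal C}$ if, for all $u,v,\tilde v\in(0,1)$,
$$h(v|u)=\tilde h(\tilde v|u)\quad\Longrightarrow\quad \partial_u\tilde h(\tilde v|u)<\partial_uh(v|u). \tag{3.1}$$
This is a strict version of the "more stochastically increasing" order; see Fang and Joe [9]. Two copulas are *comparable* if they are equal or one precedes the other.

**Theorem 3.1 (Identification conditions).** *Let $C^M$ be quasi-analytic. Let $\alpha$ and $\tilde\alpha$ be equivalent models that both satisfy*
$$\tau<L\qquad\text{and}\qquad F_C\in C^M(0,L). \tag{3.2}$$

*(a) Whatever the two regular copulas, $p=\tilde p$, $\tau=\tilde\tau$, and $K=\tilde K$ on $[0,L)$.*

*(b) Suppose also that the copulas are comparable, or that both have the form (2.5) with regular generators. Then $\mathcal C=\tilde{\mathcal C}$, $F_U=\tilde F_U$, and $F_C=\tilde F_C$ on $[0,L)$.*

Note that the latency need not have a density, that $\tau$ need not be known, and that $L$ may exceed $\tau$ by an arbitrarily small amount. The log-normal, log-logistic, Weibull and Gamma laws are analytic on $(0,\infty)$, and so are their finite mixtures. The two competing censoring laws need not come from the same family. When both lie in $C^M(0,\infty)$, agreement on $[0,L)$ gives agreement everywhere.

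Part (a) also strengthens [4] in another direction. Keep their two conditions at the origin: $h\{F_C(y)|F_T(y)\}\to0$, and latency densities whose ratio tends to one are equal. Since $p=\tilde p$, (2.2) gives $f_U(y)/\tilde f_U(y)\to1$ as $y\to0$. Under (3.2), the law of $T$ is therefore identified with no parametric form for the copula or for $F_C$.

The step from the incidence to the copula rests on the next result, which needs no smoothness of the margins.

**Proposition 3.2 (Comparison).** *Let $\alpha$ and $\tilde\alpha$ be equivalent.*

*(a) If $\mathcal C=\tilde{\mathcal C}$, then $F_T=\tilde F_T$ and $F_C=\tilde F_C$ on $[0,L)$.*

*(b) If $\mathcal C\prec\tilde{\mathcal C}$, then $F_T(y)<\tilde F_T(y)$ for every $y<L$ with $F_T(y)>0$.*

Part (a) is due to Zheng and Klein [24]. Rivest and Wells [17] obtained a monotonicity result like (b) for copulas of the form (2.5), from an explicit formula that is not available in general. It follows that, for pairwise comparable copulas and thresholds below $L$, *a set of models is identified if and only if $p$ is identified*.

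**Theorem 3.3 (Identifiability).** *Each of the following families contains $\Pi$ and consists of regular, pairwise comparable copulas:*

*(a) the Frank family ($\theta\in\mathbb R$) and the Gaussian family ($-1<\theta<1$);*

*(b) the Gumbel ($\theta\ge1$), Joe ($\theta\ge1$) and Clayton ($\theta\ge0$) families, each rotated by 0, 90, 180 or 270 degrees;*

*(c) the union of one family in (b) rotated by 0 or 180 degrees and one rotated by 90 or 270 degrees.*

*Hence, if $C^M$ is quasi-analytic, the set of all models satisfying (3.2) with copula in one of these families is identified.*

Here $\theta=0$ means independence for the Frank and Clayton families. The non-strict ordering of the standard families is known (Joe [12]); we need, and prove, the strict form.

Theorem 3.3 covers every combination of margins and copula for which Theorem 3.2 of [4] verifies identification (with $|\theta|<1$ in the Gaussian case). It removes the side conditions for the Gumbel and Gaussian copulas and the restriction on the sign of the correlation. It also settles the Clayton case.

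**Theorem 3.4 (Limits of identification).** *In (a) and (b), let $\mathcal C\ne\Pi$ belong to a family in Theorem 3.3, let $p\in(0,1)$ and $\tau\in(0,\infty)$, and let $F_C$ be analytic on $(0,\infty)$.*

*(a) If $C^M$ is not quasi-analytic, there is a latency with threshold $\tau$ for which the model is equivalent, for $L=\infty$, to a model with copula $\Pi$, threshold $\tau$, incidence $\tilde p\ne p$ and $\tilde F_C\in C^M(0,\infty)$.*

*(b) If $L\le\tau$ and $F_U$ is analytic on $(0,\tau)$, the model is equivalent to a model with copula $\Pi$, threshold $\tau$, incidence $\tilde p\neq p$ and $\tilde F_C$ analytic on $(0,L)$.*

*(c) For $L=\infty$, there are equivalent models with analytic censoring laws and different latencies. Both copulas can be taken of the form (2.4), with regular generators.*

Fix $\tau$ and one of the families in Theorem 3.3, and consider all models with $F_C\in C^M(0,L)$. By Theorems 3.3 and 3.4, **this set is identified if and only if $L>\tau$ and $C^M$ is quasi-analytic.** In particular, infinite differentiability of $F_C$ is not enough. Nor is follow-up that ends exactly at $\tau$, although it is enough under independent censoring.

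Part (c) shows that Theorem 3.1(a) does not extend to the latency without some restriction on the copulas. It also shows that the two Archimedean conventions differ: the generator may be left unspecified in (2.5), but not in (2.4).

## 4 Parameter estimation

Analytic continuation is unstable, so it is natural to ask how well the incidence can be estimated. We answer this for models in which $K$ is analytic in a known region containing the origin. The copula remains unspecified.

Let $L<\infty$, and let $a\in(0,L)$ be a known upper bound for $\tau$. We observe $n$ independent copies of $(\min(Y,L),\Delta I(Y<L))$. Put
$$x(y)=\frac{2y-a-L}{L-a},\qquad \rho_0=\frac{\sqrt L+\sqrt a}{\sqrt L-\sqrt a}.$$
For $\rho>\rho_0$, let $\Omega$ be the interior of the complex ellipse with foci $a$ and $L$ whose semi-axes sum to $\rho(L-a)/2$. It contains $0$. Let $\mathcal A$ be the set of models with $\tau\le a$ and $F_C$ analytic on $(0,L)$, for which the restriction of $K$ to $(0,L)$ extends holomorphically to $\Omega$ with $|K|\le R$.

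Let $P_j$ be the Chebyshev polynomials of the first kind, and let $\hat b_j$ be the Chebyshev coefficients on $[a,L]$ of the empirical survival function of $Y$. Following the truncation idea of Demanet and Townsend [6], define
$$\hat p=1-\sum_{j=0}^m\hat b_jP_j\{x(0)\},\qquad m=\Big\lceil\frac{\log n}{2\log\rho}\Big\rceil .$$

**Theorem 4.1 (Rate for the incidence).** *Let $\omega=1-\log\rho_0/\log\rho$, and let $R$ be sufficiently large. There are constants $c_1,c_2>0$ such that, for all large $n$,*
$$\sup_{\mathcal A}E|\hat p-p|\le c_1n^{-\omega/2},\qquad \inf_{\check p}\sup_{\mathcal A}E|\check p-p|\ge c_2\,n^{-\omega/2}(\log n)^{-2},$$
*where the infimum is over all estimators.*

## 5 Discussion and future research

The results show that a cure threshold can replace both parametric margins, provided the censoring law is quasi-analytic across it. They apply conditionally on covariates, with no model for the covariate effects. They also apply under independent administrative censoring with right endpoint $L$, since the cause-specific hazards then determine $H_0$ and $H_1$ on $[0,L)$.

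There are limitations. We do not cover the unbounded parametric latencies of [5]. The general conditions of [4] can also hold for parametric censoring laws that are not quasi-analytic, and those fall outside our theorem. Theorem 4.1 concerns only $p$, and it excludes models in which $K$ is singular at the origin. Rates for the copula and the latency remain to be found. We also do not know whether an unspecified generator is identified after a rotation by 90 or 270 degrees.

## Appendix: Proofs

**Proof of Proposition 3.2.** Assume $\mathcal C=\tilde{\mathcal C}$ or $\mathcal C\prec\tilde{\mathcal C}$.

*Step 1.* We claim that, for $u,v,\tilde v\in(0,1)$,
$$\tilde D(u,\tilde v)\le D(u,v)\quad\Longrightarrow\quad\tilde h(\tilde v|u)\ge h(v|u), \tag{A.1}$$
with strict inequality on the right if $\mathcal C\prec\tilde{\mathcal C}$. This is essentially the right tail increasing order of Avérous and Dortet-Bernadet [2].

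If the copulas are equal, the left side gives $\tilde v\ge v$, and (A.1) follows. Otherwise let $d(s)=h(v|s)-\tilde h(\tilde v|s)$. By (3.1), $d'>0$ at every zero of $d$. So $d(u)\ge0$ would give $d>0$ on $(u,1)$, and then $\tilde D(u,\tilde v)-D(u,v)=\int_u^1d(s)\,ds>0$. This proves the claim.

*Step 2.* We show that $\tilde F_T\ge F_T$ on $[0,L)$, adapting the comparison of areas in [24]. With $q(s)=\inf\{y:F_T(y)\ge s\}$, (2.2) gives
$$H_1(y)=\int_0^{F_T(y)}\big[1-h\{F_C(q(s))|s\}\big]\,ds. \tag{A.2}$$
Suppose $\tilde F_T(y_1)<F_T(y_1)$ for some $y_1<L$. Let $y_0$ be the last time before $y_1$ at which the two functions agree, and let $s_0$ be their common value there.

Take $s\in(s_0,\tilde F_T(y_1))$ and put $t=q(s)\in(y_0,y_1)$. Then $\tilde F_T(t)<s=F_T(t)$, so $\tilde q(s)\ge t$ and
$$\tilde D\{s,\tilde F_C(t)\}\le\tilde D\{\tilde F_T(t),\tilde F_C(t)\}=S(t)=D\{s,F_C(t)\}.$$
By monotonicity and (A.1),
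$$\tilde h\{\tilde F_C(\tilde q(s))|s\}\ge\tilde h\{\tilde F_C(t)|s\}\ge h\{F_C(q(s))|s\}.$$
Now compute $H_1(y_1)-H_1(y_0)$ from (A.2) in both models. For $\tilde\alpha$ the integrand is no larger and the range of integration is strictly shorter. Since the integrand for $\alpha$ is positive, the two values differ, a contradiction.

If the copulas are equal, exchanging the models gives $F_T=\tilde F_T$ on $[0,L)$. As $D(u,\cdot)$ is strictly decreasing for $u<1$, the first identity in (2.2) gives $F_C=\tilde F_C$ there. This proves (a).

*Step 3.* Let $\mathcal C\prec\tilde{\mathcal C}$, and suppose $\tilde F_T(y_1)=F_T(y_1)=s_1>0$ with $y_1<L$. By (2.2), the measures $dF_T$, $dH_1$ and $d\tilde F_T$ have the same null sets in $[0,L)$. We may therefore replace $y_1$ by $q(s_1)$, so that $F_T(y)<s_1$ for $y<y_1$.

The strict form of (A.1) gives $\tilde h(\tilde F_C|\tilde F_T)>h(F_C|F_T)$ at $y_1$. By continuity this holds on some interval $[y_0,y_1]$ with $y_0<y_1$. On that interval
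$$d\tilde F_T=\frac{1-h(F_C|F_T)}{1-\tilde h(\tilde F_C|\tilde F_T)}\,dF_T ,$$
and the ratio exceeds one. Hence $\tilde F_T$ increases by more than $F_T$ over the interval, so $\tilde F_T(y_0)<F_T(y_0)$. This contradicts Step 2 and proves (b). ∎

**Proof of Theorem 3.1(a).** Both $\tau$ and $\tilde\tau$ are the right endpoint of the support of $dH_1$ in $[0,L)$, so they are equal. The function $D(p,\cdot)$ is analytic on $(0,1)$, and $F_C$ maps $(0,L)$ into $(0,1)$. By (2.3), $K\in C^M(0,L)$, and the same holds for $\tilde K$. On $(\tau,L)$ we have $K=S=\tilde K$. Quasi-analyticity gives $K=\tilde K$ on $(0,L)$. Letting $y\to0$ gives $p=\tilde p$. ∎

**Proof of Theorem 3.1(b).** By Proposition 3.2(a), it suffices to prove $\mathcal C=\tilde{\mathcal C}$.

If $\mathcal C\prec\tilde{\mathcal C}$, Proposition 3.2(b) gives $p=F_T(\tau)<\tilde F_T(\tau)=\tilde p$, contrary to part (a). The reverse order is excluded in the same way. So comparable copulas are equal.

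Now let both copulas have the form (2.5). By (2.2) and (2.3),
$$\varphi'(S)\,dH_0=\varphi'(1-F_C)\,dF_C,\qquad\varphi(K)=\varphi(1-p)+\varphi(1-F_C).$$
The first identity is that of [17]. Differentiating the second gives
$$\varphi'(S)\,dH_0=-\varphi'(K)\,dK\quad\text{on }(0,L).$$
By part (a), the same identity holds for $\tilde\varphi$ with the same $S$, $H_0$ and $K$. Put $r=\tilde\varphi'/\varphi'$, which is analytic on $(0,1)$. Then $r(S)=r(K)$ almost everywhere with respect to $-dK$. Since $K$ is strictly decreasing and all functions are continuous,
$$r\{S(y)\}=r\{K(y)\},\qquad 0<y\le\tau. \tag{A.3}$$

Let $s_0=S(\tau)=K(\tau)\in(0,1)$. Fix $s_1\in(s_0,1)$, and let $s_*$ be the smallest point of $[s_0,s_1]$ at which $r$ equals $r(s_1)$. If $s_*>s_0$, then $s_*=S(y)$ for some $y\in(0,\tau)$. For this $y$ we have $s_0<K(y)<s_*$, and (A.3) contradicts the minimality of $s_*$. Thus $r(s_1)=r(s_0)$.

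So $r$ is constant on $[s_0,1)$ and, being analytic, on $(0,1)$. Both generators vanish at $1$, so they are proportional and $\mathcal C=\tilde{\mathcal C}$. ∎

Similar functional equations are used in [20, Theorem 2] and [11, Lemma 1]. Those arguments need a condition on the generator at $1$. None is needed here, because $S$ and $K$ meet at the interior point $s_0$.

**Proof of Theorem 3.3.** The Gaussian copula is regular. The Frank, Gumbel, Joe and Clayton generators are regular, and rotation preserves regularity. For each unrotated family we show that $-\partial_uh$ increases strictly with $\theta$ when $u$ and the value of $h$ are held fixed. This is (3.1).

*Frank.* The logit of $h(v|u)$ is $-\theta u$ plus a term free of $u$. Hence $-\partial_uh=\theta h(1-h)$.

*Gaussian.* Here $\Phi^{-1}(h)=\{\Phi^{-1}(v)-\theta\Phi^{-1}(u)\}/\sqrt{1-\theta^2}$. So $-\partial_uh$ is $\theta/\sqrt{1-\theta^2}$ times a positive function of $(u,h)$.

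*Clayton.* From $h=\{\mathcal C(u,v)/u\}^{1+\theta}$ we obtain
$$-u\,\partial_u\log h=(1+\theta)\{1-h^{\theta/(1+\theta)}\}.$$
Both factors increase strictly with $\theta$, and the product is zero at $\theta=0$.

*Gumbel.* Let $\eta=\theta-1>0$, $x=-\log u$ and $t=\eta\log\{-\log\mathcal C(u,v)/x\}>0$. Direct differentiation gives
$$-\log h=x(e^{t/\eta}-1)+t,\qquad -u\,\partial_u\log h=1-e^{-t}+\frac{\eta}{x}\big(1-e^{-t-t/\eta}\big).$$
The first expression increases in $t$ and decreases in $\eta$. So $t$ increases with $\eta$ at fixed $(u,h)$. The second expression increases in $t$. It also increases in $\eta$, since its derivative in $\eta$ is $x^{-1}\{1-e^{-t}e^{-t/\eta}(1+t/\eta)\}>0$. It is positive, whereas $\partial_uh=0$ for $\theta=1$.

*Joe.* Let $\theta>1$, $\bar u=1-u$, $\beta=(1-v)^\theta$ and $\kappa=\beta/\{\beta+\bar u^\theta(1-\beta)\}\in(0,1)$. Then
$$h=(1-\kappa)^{1-1/\theta}(1-\beta)^{1/\theta},\qquad z:=-\bar u\,\partial_u\log h=(\theta-1)\kappa.$$
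Using $(1-\beta)^{-1}=1+\bar u^\theta\kappa/(1-\kappa)$ and expanding $-\log(1-\kappa)$, we find
$$-\log h=\frac1\theta\log\Big(1+\frac{\bar u^\theta z}{\theta-1-z}\Big)+\frac1\theta\sum_{j\ge1}\frac{z^j}{j(\theta-1)^{j-1}} .$$
On $\{0<z<\theta-1\}$, the right side increases strictly in $z$ and decreases strictly in $\theta$. So $z$ increases strictly with $\theta$ at fixed $(u,h)$. Again $z>0$, whereas $\partial_uh=0$ for $\theta=1$.

*Rotations.* Rotation by 90 or 270 degrees replaces $h(v|u)$ by $h(v|1-u)$ or by $1-h(1-v|u)$. Each operation changes the sign of $\partial_uh$ and so reverses the order (3.1). Their composition, the rotation by 180 degrees, preserves it. This completes (a) and (b).

Apart from $\Pi$, the copulas in (b) have $\partial_uh<0$ everywhere when rotated by 0 or 180 degrees, and $\partial_uh>0$ everywhere otherwise. This gives (c). The last statement follows from Theorem 3.1. ∎

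**Proof of Theorem 3.4(a) and (b).** We use the construction of Tsiatis [22]. Given a model, take $\tilde{\mathcal C}=\Pi$ and
$$1-\tilde F_T(y)=\exp\Big(-\int_0^y\frac{dH_1}{S}\Big),\qquad1-\tilde F_C(y)=\exp\Big(-\int_0^y\frac{dH_0}{S}\Big). \tag{A.4}$$
The product of these two functions is $S$, so they reproduce $H_0$ and $H_1$ on $[0,\infty)$. The first has threshold $\tau$, and its final value lies in $(0,1)$. As $S(\infty)=0$, the law $\tilde F_C$ is proper, and it is strictly increasing by (2.2). Thus (A.4) is a model equivalent to the given one.

If $\mathcal C\neq\Pi$ is comparable with $\Pi$, Proposition 3.2(b), applied with $L=\infty$ and $y=\tau$, gives $\tilde p\ne p$.

The hazard of $\tilde F_C$ is
$$F_C'(y)\,\lambda\{F_T(y),F_C(y)\},\qquad \lambda=-\partial_v\log D. \tag{A.5}$$
Where $F_T(y)>0$, this is an analytic function of $(y,F_T(y))$. In (b), $F_U$ is analytic, and hence positive, on $(0,\tau)$. So $\tilde F_C$ is analytic there.

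For (a), take a nonnegative, nonzero, compactly supported function in $C^M(\mathbb R)$. Rescale it so that its support has convex hull $[0,\tau]$, and let $F_U$ be its normalised primitive. Then $F_U\in C^M(0,\infty)$ is positive on $(0,\infty)$ and has threshold $\tau$. By (A.5), $\tilde F_C\in C^M(0,\infty)$. ∎

**Proof of Theorem 3.4(c).** We construct a copula of the form (2.4) and margins such that $\lambda(F_T,F_C)=\lambda(p,F_C)$. The hazard (A.5) is then analytic. Since $\Pi$ also has the form (2.4), it will only remain to compare the latencies.

*Step 1: two polynomials.* For small $\delta>0$, let
$$B(x)=\frac\delta2+\int_0^x\{s(1-s)^6+\delta\}\,ds,\qquad G(x)=B(x)-(1-x)B'(x),\qquad z_0=\frac1{10}.$$
Since $\{(1-x)B\}'=-G$, we have $B(x)=\int_0^1G\{x+s(1-x)\}\,ds$. Moreover,
$$B'>0\text{ on }[0,1],\quad G'<0\text{ on }[0,z_0],\quad B(0)+G(0)=0,\quad B(1)+G(z_0)<0. \tag{A.6}$$
The first and third properties are immediate. By continuity, it is enough to check the other two at $\delta=0$. There $(1-x)G'(x)=-(1-x)^7(1-9x)$, and $B(1)+G(z_0)\le 2/56-0.9^7/10<0$.

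*Step 2: the copula.* Write $G(x)=\sum_kg_kx^k$. For $p\in(0,1)$ and $|t|\le1$, put
$$\Gamma_1=2g_0+t,\qquad\Gamma_k=\frac{g_{k-1}}{kp^{k-1}}\ \ (k\ge2),\qquad\gamma_k=\Gamma_k-\Gamma_{k+1}.$$
Only finitely many of these are nonzero. Let $\chi(s)=s+\varepsilon s\sum_{k\ge1}\gamma_k(s^k-1)$. For fixed $p$ and small $\varepsilon>0$, $\chi$ maps $[0,1]$ onto itself, with $\chi'>0$ and $\chi'+s\chi''>0$. Hence $\varphi=-\log\chi^{-1}$ is a regular generator. Its copula (2.4) is
$$\mathcal C(u,v)=\chi\{\chi^{-1}(u)\chi^{-1}(v)\}=uv+\varepsilon uv\sum_k\gamma_k(1-u^k)(1-v^k)+O(\varepsilon^2).$$
It follows that, on $[0,p]^2$,
$$\log D=\log(1-u)+\log(1-v)+\varepsilon e(u,v)+O(\varepsilon^2),\qquad e(u,v)=\sum_{i,j\ge1}\Gamma_{\max(i,j)}u^iv^j.$$
By joint analyticity in $(\varepsilon,t,u,v)$, the remainder bound also holds for derivatives, uniformly in $t$. Separating the terms with $\min(i,j)=1$ gives
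$$(\partial_u\partial_ve)(px,pz)=t+G(x)+G(z)+O(p),$$
where the remainder is a polynomial in $(x,z)$ with coefficients $O(p)$.

*Step 3: the margins.* On $[0,1]\times[0,z_0]$, define
$$Q_t(x,z)=\frac1\varepsilon\int_0^1(\partial_u\partial_v\log D)\big(p\{x+s(1-x)\},pz\big)\,ds,$$
so that
$$\lambda(px,pz)-\lambda(p,pz)=\varepsilon p(1-x)Q_t(x,z). \tag{A.7}$$
Choose first $p$ and then $\varepsilon$ small. Then $Q_t$ is as close as we wish to $t+B(x)+G(z)$ in the $C^1$ norm, uniformly in $t$. By (A.6) and the intermediate value theorem, there is a $t$ near zero such that $Q=Q_t$ satisfies
$$Q(0,0)=0,\qquad\partial_xQ>0,\qquad\partial_zQ<0,\qquad Q(1,z_0)<0.$$
Hence $Q(1,z_1)=0$ for some $z_1\in(0,z_0)$. Also, $Q\{\xi(z),z\}=0$ defines a continuous increasing bijection $\xi:[0,z_1]\to[0,1]$.

Take $F_C$ exponential and define $\tau$ by $F_C(\tau)=pz_1$. Let $F_U(y)=\xi\{F_C(y)/p\}$ for $y\le\tau$. By (A.7), $\lambda(F_T,F_C)=\lambda(p,F_C)$ everywhere. So the model (A.4) has the analytic censoring law $1-\tilde F_C=K/(1-p)$, and $\tilde p=p$.

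Finally, let $0<y<\tau$, $u=F_T(y)$ and $v=F_C(y)$. Then $1-\tilde F_T(y)=(1-p)D(u,v)/D(p,v)$, so
$$\log\frac{1-\tilde F_T(y)}{1-F_T(y)}=-\int_0^v\{\lambda(u,w)-\lambda(p,w)\}\,dw .$$
The integrand is positive for $w<v$, by (A.7) and $\partial_zQ<0$. The latencies therefore differ. ∎

**Proof of Theorem 4.1.** *Upper bound.* Let $b_j$ be the Chebyshev coefficients of $K$ on $[a,L]$. Bernstein's bound gives $|b_j|\le2R\rho^{-j}$ [23, Theorem 8.1], and the Chebyshev series converges to $K$ in $\Omega$. Also $\rho_0^j/2\le|P_j\{x(0)\}|\le\rho_0^j$.

Since $S=K$ on $[a,L]$, $\hat b_j$ is unbiased for $b_j$. By Minkowski's inequality, its standard deviation is at most $n^{-1/2}$. Hence
$$E|\hat p-p|\le n^{-1/2}\sum_{j\le m}\rho_0^j+2R\sum_{j>m}(\rho_0/\rho)^j=O(n^{-\omega/2}),$$
because $\rho^m\asymp\sqrt n$ and $\rho_0/\rho=\rho^{-\omega}$.

*Lower bound.* Let $\Lambda$ be a continuous, strictly increasing distribution function on $[0,\infty)$ that equals $y/(a+L)$ on $[0,L]$, and put $p_0=\Lambda(a)$. For a polynomial $w$, define
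$$J(u,v)=(1-u)(1-v)\{1+(u-v)^2w(v)\}.$$
If $w$ and $w'$ are small on $[0,1]$, then $\partial_u\partial_vJ>0$ on $[0,1]^2$. So $J$ is the joint survival function of a pair $(X_1,X_2)$ with a regular copula.

Put $C=\Lambda^{-1}(X_2)$. Put $T=\Lambda^{-1}(X_1)$ if $X_1\le p_0$, and $T=\infty$ otherwise. This model has $\tau=a$ and $K(y)=J\{p_0,\Lambda(y)\}$, and $F_C$ is a polynomial on $(0,L)$. Its functions $H_0$ and $H_1$ on $[0,a]$ do not depend on $w$, because the gradient of $J$ on the diagonal does not.

We compare $w=0$ with
$$w(v)=m^{-2}\rho^{-m}P_m\big[x\{(a+L)v\}\big].$$
For $v\in[0,1]$, the argument of $P_m$ is at most $|x(0)|$ in absolute value. By Markov's inequality for polynomials, $w$ and $w'$ are $O\{(\rho_0/\rho)^m\}$ on $[0,1]$. On $\Omega$ we have $|P_m\circ x|\le\rho^m$. Both models therefore lie in $\mathcal A$ for large $n$, provided $R>\sup_{y\in\Omega}|1-y/(a+L)|$.

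On $[a,L]$ we have $|P_m\circ x|\le1$ and $|P_m'\circ x|\le m^2$. So the two densities $-K'$ on $[a,L)$, and the two atoms $K(L)$, differ by $O(\rho^{-m})$. For $w=0$ these quantities are positive constants. The chi-square divergence for one observation is thus $O(\rho^{-2m})=O(1/n)$.

The two incidences differ by
$$(1-p_0)p_0^2|w(0)|\asymp m^{-2}(\rho_0/\rho)^m\asymp n^{-\omega/2}(\log n)^{-2}.$$
Le Cam's two-point bound [8, 10] gives the result. ∎
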